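# When Gradient Training Recovers the Bayes-Optimal Cascade: A Sharp Threshold in Gate Depth and Cascade Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade saves computation by calling a more expensive classifier only when a learned gate decides to defer. Liu et al. (2026) introduced a hinge loss for training all classifiers and gates together and proved that it is Bayes-consistent. Their guarantee concerns near-minimizers of the loss and leaves open whether gradient training finds them. We answer this question for cascades of $T$ classifiers with $L$-layer gates, in a setting with no approximation or estimation error. Gradient flow from a random initialization reaches the Bayes risk on every distribution if and only if $(L-1)(T-1)\le 1$. Beyond this threshold, at every width, there are noiseless binary problems on which the trained cascade remains forever almost as bad as guessing. For three or more layers, we show that the failure also occurs with stochastic gradients and, in long cascades, with optimal pretrained classifiers.

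## 1 Introduction

Cascades spend computation only on the inputs that need it. Each stage holds a classifier and a gate, and the gate either accepts the classifier's answer or pays for the next stage. Joint training minimizes a single loss in which each classifier is weighted by the probability that a sample exits there. Liu et al. (2026) proved that, with a suitable hinge loss at every stage, the excess risk of this objective linearly controls the excess cost-sensitive zero-one risk.

A natural strengthening would replace "any near-minimizer" with "the output of training". The obstacle is that the exit probabilities also scale the gradients. An untrained classifier does not justify its cost, so the gates in front of it begin to close, which slows its training further. A sigmoid gate never closes completely, and one might hope that the remaining traffic always suffices.

We determine when it does, in a setting favorable to training. Features take finitely many values, gradients are exact, and classifiers are unrestricted tables. Each gate is a leaky ReLU network that can represent any logits. The outcome depends only on the number of stages $T$ and the number of layers $L$ in a gate:

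| | $T=2$ | $T\ge3$ |
|---|---|---|
| $L=1$ | succeeds | succeeds |
| $L=2$ | succeeds (Theorem 2) | can fail (Theorem 3) |
| $L\ge3$ | can fail (Theorem 4) | can fail (Theorem 4) |

The main cascade experiments of Liu et al. use $T=3$ and $L\ge2$, although their training procedure differs from the one analyzed here.

### 1.1 Main Contributions

- We prove global convergence for two classifiers and a finite-width two-layer gate (Theorem 2). The key step shows that shared weights can move a neglected input's logit by only $o(\log\tau)$ in training time $\tau$.
- We show that one more stage destroys this guarantee, from almost every initialization (Theorem 3). Adding an arbitrarily small fraction of *easy* examples can turn a problem that training solves into one that it never solves.
- We show that one more layer destroys it as well (Theorem 4). Neither sampling noise nor pretraining the classifiers restores it (Propositions 1 and 2).

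### 1.2 Related Work

Regol et al. (2025) and Pugnana et al. (2025) give consistency guarantees for jointly training two classifiers and a router. Liu et al. (2026) treat any number of classifiers. These results do not address training dynamics. Self-reinforcing routing is a familiar problem in mixtures of experts (Shazeer et al., 2017). Xu et al. (2026) study its onset and reversal under gradient flow on the router logits.

Gate training is a form of policy gradient. With tabular logits and full coverage of the states, policy gradient converges globally (Agarwal et al., 2021), though possibly very slowly (Li et al., 2023). Our case $L=1$ is of this tabular type, and we include it only for completeness. Convergence of log-linear policies depends on the features (Mei et al., 2023). Agazzi and Lu (2021) analyze two-layer policies at infinite width with entropy regularization. The idea that learning fails when the probability of a neglected action is summable appears in the committal-rate analysis of Mei et al. (2021).

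We also draw on the theory of homogeneous networks, including the conservation law of Du et al. (2018). For exponential-type losses on separable data, Lyu and Li (2020) prove the decay rate $1/(\tau(\log\tau)^{2-2/L})$, which is integrable exactly when $L>2$. Kumar and Haupt (2025) describe the related finite-time blow-up of gradient ascent on a network output. Theorem 4 turns this known growth behavior into an obstruction to consistency. Theorems 2 and 3 concern the borderline $L=2$, where, to our knowledge, the dependence on the number of stages is new. The last step of Theorem 2 adapts the stable-manifold approach to saddle avoidance (Lee et al., 2016) to a nonsmooth system.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $[x]_\pm=\max(\pm x,0)$ and $\sigma(x)=1/(1+e^{-x})$. Note that $\frac14e^{-|x|}\le\sigma'(x)\le e^{-|x|}$. A dot denotes a derivative in training time $\tau$, and an integral without limits runs over $\tau\in[0,\infty)$. Norms are Euclidean, and $\partial$ is the Clarke subdifferential. The positive constants $\gamma$ and $C$ do not depend on $\tau$ and may change from line to line.

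## 2 Joint Training of Cascades

### 2.1 The Cascade Model and Its Losses

We use the model of Liu et al. (2026). A sample is $(X,Z_{1:T},Y)\sim P$ with $Y\in[K]$, and $H_t=(X,Z_{1:t})$ is the history at stage $t$. An *instance* consists of costs $0\le\kappa_1\le\dots\le\kappa_T$ and a finitely supported $P$ satisfying their assumption
$$Y\perp Z_{1:t-1}\mid(X,Z_t).\tag{1}$$
Exiting at stage $t$ costs $c_t=\kappa_1+\dots+\kappa_t$.

A soft cascade $\tilde\pi$ has zero-sum score vectors $\tilde f_t(x,z_t)\in\mathbb R^K$ and deferral probabilities $\tilde d_t(h_t)$, with $\tilde d_T\equiv0$. The hard cascade $\varphi(\tilde\pi)$ exits at the first stage where $\tilde d_t<1/2$ and predicts a label of highest score. Its risk $\mathcal R$ is its error probability plus its expected exit cost. The surrogate risk is
$$\mathcal R^{\rm hinge}(\tilde\pi)=\mathbb E\sum_{t=1}^T\Big(\prod_{i<t}\tilde d_i(H_i)\Big)\big(1-\tilde d_t(H_t)\big)R_t(H_t),$$
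where
$$R_t(h)=\mathbb E\Big[\sum_{k\ne Y}\Big[\tilde f_t(X,Z_t)_k+\tfrac1{K-1}\Big]_+\,\Big|\,H_t=h\Big]+\tfrac K{K-1}c_t .$$
With stars denoting minima, Theorem 2 of Liu et al. states that
$$\mathcal R(\varphi(\tilde\pi))-\mathcal R^*\le2^{T-1}(K-1)\big(\mathcal R^{\rm hinge}(\tilde\pi)-\mathcal R^{{\rm hinge}*}\big).\tag{2}$$

Define the value functions and the advantages of deferring by
$$V_T=R_T,\qquad A_t(h)=R_t(h)-\mathbb E[V_{t+1}(H_{t+1})\mid H_t=h],\qquad V_t=R_t-\tilde d_tA_t .$$
Then $\mathcal R^{\rm hinge}=\mathbb E V_1(H_1)$. By backward induction, this risk is minimized by minimizing every $R_t$ and deferring exactly where $A_t>0$.

### 2.2 Parametrization and Gradient Flow

We call each triple $(t,x,z_t)$ in the support a *cell*. Every cell has its own zero-sum score vector $v$, initialized at zero.

Gate $t$ has its own weights $w_t=(W_1,\dots,W_L)$ and hidden width $m$. Its inputs are the one-hot encodings $e_h$ of the possible stage-$t$ histories:
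$$\tilde d_t(h)=\sigma(\theta_t(h)),\qquad\theta_t(h)=W_L\psi\big(W_{L-1}\cdots\psi(W_1e_h)\big).$$
Here $\psi(x)=\max(x,\alpha x)$ with $\alpha\in(0,1]$. Since $\psi$ is onto, the network can represent any logits.

The mass arriving at a history $h$ is $\rho_t(h)=P(H_t=h)\prod_{i<t}\tilde d_i(h_i)$. The negative derivative of the hinge risk with respect to $\theta_t(h)$ is
$$g_t(h)=\rho_t(h)\,\sigma'(\theta_t(h))\,A_t(h).$$
Fix any relative learning rate $\lambda>0$ for the classifiers. *Training* means any locally absolutely continuous solution of
$$\dot w_t\in\sum_hg_t(h)\,\partial_{w_t}\theta_t(h),\qquad\dot v\in-\lambda\,\partial_v\mathcal R^{\rm hinge},\tag{3}$$
where $\partial_v$ is taken within the zero-sum subspace. Training *succeeds* if $\mathcal R(\varphi(\tilde\pi_\tau))\to\mathcal R^*$ as $\tau\to\infty$.

## 3 Main Results

A *Gaussian initialization* draws the gate weights independently from centered normal distributions. The variances are positive and may depend on the layer and its dimensions.

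**Theorem 1 (Threshold for consistency of training).** *Fix $L\ge1$, $T\ge2$ and $m\ge4$, and use a Gaussian initialization. Training succeeds almost surely on every instance with fewer than $m$ inputs per gate if and only if*
$$(L-1)(T-1)\le1 .$$

The case $L=1$ is proved in Appendix A.3. The other cases follow from Theorems 2–4.

### 3.1 Two-Layer Gates with Two Classifiers

Write a two-layer gate as $\theta(h)=\sum_{j=1}^ma_j\psi(W_{jh})$.

**Theorem 2 (Global convergence).** *Let $L=T=2$, and consider any instance in which the gate has $n$ inputs. From every initialization, every cell minimizes its conditional hinge risk after a finite time. Training succeeds in each of the following cases:*

1. *$m>n$, and the initial weights lie outside a set of Lebesgue measure zero;*
2. *$m$ is arbitrary, and some unit starts with $a_j^2>\sum_hW_{jh}^2$.*

The proof is in Appendix B.2. It also covers a gate trained against fixed advantages. For any $T$, sufficiently wide two-layer gates therefore get arbitrarily close to the Bayes risk under *separate* training: fit the classifiers first, then the gates from last to first. The next result shows that joint training has no such guarantee.

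### 3.2 Two-Layer Gates with Three or More Classifiers

All our counterexamples come from one family. Fix $\epsilon\in(0,1/4]$. Set $\kappa_1=0$ and $\kappa_2=\dots=\kappa_T=\kappa:=\epsilon/(2(T-1))$, so that $c_T=\epsilon/2$.

**Definition 1 (The instances $P_{p,M}$).** Draw $Y$, $J$ and $X$ independently. The label $Y$ is uniform on $\{\pm1\}$, and $J$ is uniform on $[M]$. The input $X$ equals $\mathsf e$ (easy) with probability $p$ and $\mathsf o$ (opaque) otherwise. The feature $Z_1$ is constant.

- If $X=\mathsf e$, then $Z_t=Y$ for all $t\ge2$.
- If $X=\mathsf o$, then $Z_t$ is constant for $t<T$, and $Z_T=(Y,J)$.

Given $(X,Z_t)$, either $Y$ or $Z_{1:t-1}$ is deterministic, so (1) holds. The last stage always reveals the label, so $\mathcal R^*\le\epsilon/2$. For $0<p<1$, gate 1 has inputs $\mathsf o,\mathsf e$, and later gates have inputs $\mathsf o,\mathsf e_+,\mathsf e_-$. No gate's architecture depends on $M$.

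Training *collapses* if $\mathcal R(\varphi(\tilde\pi_\tau))-\mathcal R^*\ge\frac12-\epsilon$ for all large $\tau$.

**Theorem 3 (Collapse caused by easy examples).** *Let $L=2$, $T\ge3$ and $m\ge1$. Suppose that every unit of every gate starts with $a_j^2\ne W_{j\mathsf o}^2$.*

1. *Training succeeds on $P_{0,M}$ for every $M$.*
2. *For every sufficiently small $p>0$, training collapses on $P_{p,M}$ for all sufficiently large $M$.*

*Consequently, for every initialization law with a density and every $\delta>0$, there is a single instance on which training collapses with probability at least $1-\delta$.*

The proof is in Appendix B.3. Informally, the easy examples inflate the output layer of gate 2 to size $\sqrt{\log\tau}$. This drags its deferral probability on $\mathsf o$ down to about $e^{-\gamma\sqrt{\log\tau}}$. A first gate would survive this effect, because $\int_1^\infty e^{-\gamma\sqrt{\log\tau}}d\tau=\infty$. Gate 2, however, has received only $S=O(\log\tau)$ opaque traffic by time $\tau$, and $\int_0^\infty e^{-\gamma\sqrt S}dS<\infty$.

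### 3.3 Gates with Three or More Layers

Deeper gates fail even without easy examples. For weights $w$ with a negative logit on $\mathsf o$, let $U(w)=\|w\|^2/|\theta(\mathsf o;w)|$.

**Theorem 4 (Collapse caused by depth).** *Let $L\ge3$, $T\ge2$ and $m\ge1$. Suppose that some gate starts at weights $w$ with a negative logit. Then training collapses on $P_{0,M}$ whenever*
$$M>\frac{\lambda\,U(w)}{2L(L-2)\kappa^2}.$$
*Under a Gaussian initialization, the probability of collapse is at least $1-2^{-(T-1)}-o(1)$ as $M\to\infty$.*

The proof is in Appendix C.1. The first claim holds for any locally Lipschitz, semialgebraic, $L$-homogeneous logit, including ordinary ReLU networks without biases. For $T=2$, the example also applies to the flat routing model of Liu et al., with the router given by a single logit.

## 4 Sampling Noise and Pretrained Classifiers

One might expect stochastic gradients to reopen a closed gate. However, the noise is scaled by the same vanishing factor as the signal.

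**Proposition 1 (Stochastic gradient descent).** *Let $T=2$, $L\ge3$ and $\alpha=1$, and let the gate start with a negative logit. For every $\delta\in(0,1)$, there are $M$ and $\eta_0>0$ with the following property. Run SGD on $P_{0,M}$ with a fresh sample at each iteration, step size $\eta\le\eta_0$ for the gate and step size $\lambda\eta$ for the classifiers. With probability at least $1-\delta$, every iterate has excess risk at least $\frac12-\epsilon$.*

The examples so far use a large $M$ to make the last classifier learn slowly. In a long cascade, the later gates can play that role.

**Proposition 2 (Optimal frozen classifiers).** *Let $L\ge3$, and give all gates the same Gaussian initialization law, independent of $T$. Freeze every classifier at its hinge-optimal scores. Then training the gates on $P_{0,1}$ collapses with probability $1-e^{-\Omega(T)}$.*

Both propositions are proved in Appendix C.

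## 5 Conclusion

In our setting, the Bayes consistency of the cascade hinge loss extends to gradient training exactly when $(L-1)(T-1)\le1$. Otherwise, the gates can cut off the last classifier after a finite amount of traffic. A better constant in (2) would not help, because the excess hinge risk itself stays bounded away from zero.

Our analysis has limitations. It does not cover Adam, weight decay, batch normalization or biases, so it does not imply that the experiments of Liu et al. fail. The hard instances depend on the width and the initialization law, and those with trainable classifiers also depend on $\lambda$. Theorem 2 uses one-hot inputs and gives no rate. We leave open the corresponding classification for flat softmax routers with $T\ge3$.

## Appendix A: Auxiliary Results

### A.1 The Flow and the Classifiers

We use two facts about a locally Lipschitz semialgebraic function $\theta$.

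- **Chain rule** (Davis et al., 2020). Along any absolutely continuous curve $w$, at almost every time, $\frac d{d\tau}\theta(w)=\langle\xi,\dot w\rangle$ for all $\xi\in\partial\theta(w)$.
- **Euler's identity** (Lyu and Li, 2020). If $\theta$ is positively $L$-homogeneous, then $\langle\xi,w\rangle=L\theta(w)$ for all $\xi\in\partial\theta(w)$.

The right side of (3) is upper semicontinuous with nonempty compact convex values, so local solutions exist. The chain rule gives
$$\frac d{d\tau}\mathcal R^{\rm hinge}\le-\sum_t\|\dot w_t\|^2.\tag{4}$$
Hence the weights cannot blow up in finite time. The scores move at bounded speed, so every solution extends to all $\tau\ge0$.

The *traffic* $u(\tau)$ of a cell is the integral, up to time $\tau$, of the probability mass exiting there.

**Lemma 1 (Cells depend only on their traffic).** *The conditional hinge risk of a cell is a fixed, Lipschitz, nonincreasing function of $u$. It reaches its minimum at a finite value of $u$.*

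*Proof.* By (1), every history ending in the cell has the same conditional hinge risk $F(v)$. Thus $dv/du\in-\lambda\partial F(v)$, which has a unique solution because $F$ is convex. Along it, $dF/du=-\lambda\|\xi\|^2$ for some $\xi\in\partial F(v)$. Since $F$ is polyhedral, it has finitely many distinct subdifferentials. So $\|\xi\|$ is bounded, and it is bounded away from zero at non-minimizers. The claim follows because $F\ge0$. ∎

In particular, $0\le R_t\le B:=1+2c_T$ throughout training, so $|A_t|\le B$.

### A.2 Risks on $P_{p,M}$

For binary labels, write $v=(f,-f)$, so that the stage loss is $[1-Yf]_++2c_t$. A cell with a uniform label starts at a minimizer and keeps risk $1+2c_t$. A cell with a deterministic label has risk $[1-\lambda u/2]_++2c_t$.

Let $D(\tau)$ be the total opaque traffic reaching stage $T$. It is divided equally among $2M$ cells, so each of them has risk
$$[1-\mu D]_++2c_T,\qquad\mu:=\frac\lambda{4M}.$$
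On $\mathsf o$, every exit after stage $t$ therefore has risk at least $1-\mu D+2c_{t+1}$. Hence
$$\mu D\le\kappa\quad\Longrightarrow\quad A_t(\mathsf o)\le-\kappa\ \text{ for all }t<T.\tag{5}$$

A hard cascade that exits on $\mathsf o$ before stage $T$ errs there with probability $1/2$. For $p\le\epsilon$, its excess risk is at least
$$(1-p)\big(\tfrac12-c_T\big)\ge\tfrac12-\epsilon.\tag{6}$$

### A.3 Proof of Theorem 1 for $L=1$

Here $\dot\theta_t(h)=g_t(h)$.

**Forward induction.** Suppose that $\int\rho_t(h)=\infty$, as holds for $t=1$. If $\int\rho_t(h)\sigma'(\theta_t(h))$ were finite, then $\theta_t(h)$ would be bounded and $\sigma'(\theta_t(h))$ bounded below, a contradiction. So this integral is infinite. Since $\sigma'\le\min(\sigma,1-\sigma)$, the exit at $h$ and every successor of $h$ receive infinite traffic. By Lemma 1, all cells become optimal.

**Backward induction.** Suppose that $V_{t+1}$ tends to its optimal value. Then $A_t(h)$ tends to its value $A_t^*(h)$ under the optimal cascade. If $A_t^*(h)\ne0$, then $\theta_t(h)$ diverges with the sign of $A_t^*(h)$. In either case, $V_t(h)$ tends to its optimal value. Thus $\mathcal R^{\rm hinge}\to\mathcal R^{{\rm hinge}*}$, and (2) completes the proof. ∎

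## Appendix B: Proofs for Two-Layer Gates

### B.1 Dynamics of a Single Gate

We drop the stage index and write $\theta_h$ and $g_h$. The flow is
$$\dot a_j=\sum_hg_h\psi(W_{jh}),\qquad\dot W_{jh}=\zeta_{jh}g_ha_j,$$
where $\zeta_{jh}\in[\alpha,1]$ and $\psi(W_{jh})=\zeta_{jh}W_{jh}$. It conserves
$$\beta_j:=a_j^2-\sum_hW_{jh}^2.$$
With $y_{jh}:=\operatorname{sign}(a_j)W_{jh}$, we have
$$\theta_h=\sum_j\zeta_{jh}|a_j|\,y_{jh},\qquad\dot y_{jh}=\zeta_{jh}|a_j|\,g_h\quad\text{while }a_j\ne0.\tag{7}$$

For a sign $s\in\{\pm1\}$, call unit $j$ *locked by $(h,s)$* if $s\,y_{jh}>\sqrt{1+|\beta_j|}$. By conservation, such a unit satisfies
$$a_j^2>1+\sum_{h'\ne h}W_{jh'}^2.\tag{8}$$
By (7) and (8), it stays locked, and $a_j$ keeps its sign, for as long as $s\,g_h\ge0$.

Now put $\omega_{jh}=\psi^{-1}(W_{jh})$. Then
$$\dot\omega_{jh}=g_ha_j,\qquad\dot a_j=\sum_hg_h\,\psi(\psi(\omega_{jh})).\tag{9}$$
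The first equation is immediate when $W_{jh}\ne0$. At almost every time when $W_{jh}=0$, both $\dot W_{jh}$ and $\dot\omega_{jh}$ vanish, and so does $g_ha_j$ because $\zeta_{jh}>0$.

By Lemma 1, the variables $a$ and $\omega$ of all gates, together with the cell traffics, solve a locally Lipschitz ODE of at most linear growth. (Extend cell risks as constants to negative traffic.) Solutions are therefore unique and, on bounded time intervals, locally Lipschitz in the initial state.

**Lemma 2 (Shared weights cause sublogarithmic drift).** *Suppose that every input $h$ has a sign $s_h$ with $\int[s_hg_h]_-<\infty$. Then $s_h\theta_h\ge-o(\log\tau)$ for every $h$. In particular, $|\theta_h|=o(\log\tau)$ for each input with $\int|g_h|<\infty$.*

*Proof.* Let $N(\tau)=1+\max_{\tau'\le\tau}\|a(\tau')\|$. If $N$ is bounded, then conservation bounds all the weights and there is nothing to prove. Assume that $N\to\infty$.

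**Step 1. Weights of the wrong sign are small.** Define
$$q(\tau)=C+\sum_h\int_0^\tau N\,[s_hg_h]_- ,$$
with $C\ge1$ large. This function is nondecreasing, and dominated convergence gives $q=o(N)$.

Suppose that $a_j(\tau)\ne0$. Integrate (7) from the last zero of $a_j$ before $\tau$, or from time 0 if there is none. At a zero of $a_j$, conservation gives $|W_{jh}|\le\sqrt{|\beta_j|}$. We obtain $s_hy_{jh}(\tau)\ge-q(\tau)$.

Unit $j$ therefore contributes at least $\alpha|a_j||W_{jh}|-2|a_j|q$ to $s_h\theta_h$. Conservation also gives $|W_{jh}|\le|a_j|+\sqrt{|\beta_j|}$, so $|a_j||W_{jh}|\ge W_{jh}^2-CN$. Summing over $j$ yields
$$s_h\theta_h\ge\alpha\|W_{\cdot h}\|^2-E,\qquad E:=CNq=o(N^2).\tag{10}$$
The function $E$ is nondecreasing.

**Step 2. The norm grows slowly.** Using $|g_h|\le Be^{-|\theta_h|}$ and (10),
$$\frac d{d\tau}\|W_{\cdot h}\|^2=2g_h\theta_h\le2Be^{-|\theta_h|/2}\le2Be^{E/2}e^{-\alpha\|W_{\cdot h}\|^2/2}.$$
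Integration gives $\alpha\|W_{\cdot h}\|^2\le2\log(1+\tau)+E+C$. Sum over $h$, apply conservation and take the running maximum to get
$$N^2\le C\big(1+\log(1+\tau)+E\big).$$
Since $E=o(N^2)$, we have $N^2=O(\log\tau)$ and hence $E=o(\log\tau)$. The first claim now follows from (10). If $g_h$ is integrable, both choices of $s_h$ are allowed, which gives the second. ∎

### B.2 Proof of Theorem 2

**Step 1. Every cell becomes optimal.** For each input $h$, there are two cases.

- If $\int\sigma'(\theta_h)=\infty$, then all cells reachable from $h$ receive infinite traffic. By Lemma 1, $A_1(h)$ is eventually constant, so $g_h$ eventually has a fixed sign or vanishes.
- If $\int\sigma'(\theta_h)<\infty$, then $g_h$ is integrable.

Lemma 2 therefore applies. In the second case it gives $\sigma'(\theta_h)\ge\tau^{-o(1)}$, which is a contradiction. Hence every input is in the first case, and all cells are optimal from some time $\tau_0$ on.

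After $\tau_0$, the gate follows the *frozen system*, namely (9) with
$$g_h=4\bar g_h\sigma'(\theta_h),\qquad\bar g_h:=\tfrac14P(H_1=h)A_1^*(h).$$
Let $I=\{h:\bar g_h\ne0\}$. If $I$ is empty, the hinge risk is already minimal, so assume otherwise. For $h\in I$, set $s_h=\operatorname{sign}\bar g_h$ and note that $\int|g_h|=\infty$.

**Step 2. Unbounded trajectories succeed.** Consider times after $\tau_0$. The columns $W_{\cdot h}$ with $h\notin I$ are constant. For $h\in I$, the quantity $s_hy_{jh}$ is nondecreasing between zeros of $a_j$. Conservation bounds $|W_{jh}|$ at those zeros, so $s_hy_{jh}\ge-C$.

If unit $j$ is unbounded, then by conservation some $|W_{jh}|$ with $h\in I$ is unbounded. The unit is then eventually locked by $(h,s_h)$, after which $|a_j|\ge1$. By (7), $s_{h'}y_{jh'}\to\infty$ for *every* $h'\in I$.

Bounded units contribute $O(1)$ to each logit. So if any unit is unbounded, then $s_h\theta_h\to\infty$ for all $h\in I$. The hinge risk then tends to its minimum, and (2) gives success.

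**Step 3. Bounded trajectories have $a\to0$.** On a bounded orbit of the frozen system, $\|\dot W_{\cdot h}\|\ge\gamma\|a\|$ for $h\in I$. By (4), $\int\|a\|^2<\infty$. Since $\dot a$ is bounded, $a\to0$. This is impossible when some $\beta_j>0$, which proves part 2.

**Step 4. Bounded orbits end up on Lipschitz graphs.** For an integer $r\ge1$, let $\mathcal B_r$ be the set of states $(a,\omega)$ whose forward orbit under the frozen system stays in the ball of radius $r$ and satisfies
$$\sup\|a\|+\int\|a\|^2\le\delta_r .$$
We choose $\delta_r\in(0,1]$ below. Constants in this step may depend on $r$, but not on $\delta_r$.

Take two orbits starting in $\mathcal B_r$, and let $\Delta$ denote their difference. Let $\nu(\tau)$ be the sum of their two values of $\|a\|$, and put $G=\sup_\tau(\|\Delta a\|+\|\Delta\omega\|)$. On both orbits, $|\theta_h|\le C\nu$. Since $\sigma'(0)=1/4$ and $\sigma''(0)=0$, we have $|g_h-\bar g_h|\le C\nu^2$ and $|\Delta g_h|\le C\nu G$. Thus (9) gives
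$$\Delta\dot\omega_{jh}=\bar g_h\Delta a_j+O(\nu^2G),\qquad\Delta\dot a_j=\sum_h\bar g_hk_{jh}\Delta\omega_{jh}+O(\nu G),$$
where $k_{jh}(\tau)\in[\alpha^2,1]$ is a difference quotient of $\psi\circ\psi$.

Put $x_j(\tau)=\int_0^\tau\Delta a_j$ and $F=\|\Delta\omega(0)\|+\delta_rG$. The first equation gives $\Delta\omega_{jh}=\bar g_hx_j+O(F)$. In particular, $x_j$ is bounded because $\bar g\ne0$. The second equation becomes
$$\ddot x_j=k_jx_j+O(F),\qquad x_j(0)=0,\qquad\alpha^2\|\bar g\|^2\le k_j(\tau)\le\|\bar g\|^2.$$

Choose $C$ so that $\ddot x_j>0$ whenever $x_j>CF$. If $x_j$ ever exceeded $CF$, it would do so at some time with $\dot x_j>0$, and it would then diverge. The same argument applies to $-x_j$. Hence $\sup|x_j|=O(F)$, and the equation gives $\sup|\ddot x_j|=O(F)$. Taylor's formula on unit intervals then gives $\sup|\dot x_j|=O(F)$.

Therefore $G\le C(\|\Delta\omega(0)\|+\delta_rG)$. Taking $\delta_r\le1/(2C)$ yields $\|\Delta a(0)\|\le2C\|\Delta\omega(0)\|$. So $\mathcal B_r$ is a Lipschitz graph over a subset of $\mathbb R^{mn}$.

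**Step 5. Counting dimensions.** Let $D_h(\tau)=\int_0^\tau\tilde d_1(h)$. Every cell's traffic is linear in $\tau$ and the $D_h$. Training is thus a time-dependent, locally Lipschitz ODE in the $m+mn+n$ variables $(a,\omega,(D_h)_h)$.

By Step 3, every bounded trajectory has $(a,\omega)\in\mathcal B_r$ at time $k$, for some integers $r$ and $k$. The backward flow from time $k$ to time 0 is locally Lipschitz. So the initial weights of bounded trajectories lie in countably many locally Lipschitz images of the sets $\mathcal B_r\times\mathbb R^n$. These images have Hausdorff dimension at most $mn+n$, whereas the weight space has dimension $mn+m$. They are null when $m>n$, which proves part 1. ∎

### B.3 Proof of Theorem 3

By Appendices A.2 and B.1, training on $P_{p,M}$ is an ODE in the gate weights, the easy cells' traffics and $D$. Its dimension does not depend on $M$, and it is locally Lipschitz jointly in the state and $(p,\mu)$. It remains well defined at $p=0$ and at $\mu=0$. We first use these limiting systems to reach a trapping configuration, and then show that the trap holds for small $\mu>0$.

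**Step 1. The system with $p=0$.** Only $g_{\mathsf o}$ is nonzero at each gate, so $\|\dot w\|\le|g_{\mathsf o}|\,\|w\|$. By Grönwall's inequality, an integrable $g_{\mathsf o}$ keeps the logit bounded. The forward induction of Appendix A.3 therefore gives $\int\rho_t(\mathsf o)\sigma'(\theta_t(\mathsf o))=\infty$ at every gate.

The quantity $b_j=a_j^2-W_{j\mathsf o}^2$ is conserved and nonzero, and
$$\frac d{d\tau}(a_jW_{j\mathsf o})=\zeta_{j\mathsf o}\,g_{\mathsf o}\,(a_j^2+W_{j\mathsf o}^2),\qquad a_j^2+W_{j\mathsf o}^2\ge|b_j|.$$
Suppose that $sA_t(\mathsf o)\ge\gamma$ for some sign $s$ and all large $\tau$. Then $s\,a_jW_{j\mathsf o}\to\infty$ for every unit of gate $t$. It follows that $s\,\theta_t(\mathsf o)\to\infty$ and, since $b_j$ is constant, that $s\,y_{j\mathsf o}\to\infty$.

If $\mu>0$, the last classifier becomes optimal, and the backward induction of Appendix A.3 proves part 1.

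If $\mu=0$, then (5) lets us take $s=-1$. At some time $\tau_0$, the following condition then holds:

**(C1)** Every unit of gates 1 and 2 is locked by $(\mathsf o,-1)$.

This is an open condition, so it also holds at time $\tau_0$ when $\mu=0$ and $p\in(0,\epsilon]$ is sufficiently small. Fix any such $p$.

**Step 2. The system with $p>0$ and $\mu=0$.** By (5), condition (C1) persists forever. Both gates therefore have $|a_j|\ge1$ after $\tau_0$. Let $u_t^\pm$ be the traffic of the stage-$t$ cell at $\mathsf e_\pm$.

*Gate 1 lets easy examples through.* We have $R_1(\mathsf e)=1\ge2c_T$. The continuation value is an average of the terms $2c_t+[1-\lambda u_t^\pm/2]_+$, with weights $\dot u_t^\pm/(p\,\tilde d_1(\mathsf e))$. Hence
$$[g_1(\mathsf e)]_-\le\sum_{t\ge2,\,\pm}\dot u_t^\pm\,[1-\lambda u_t^\pm/2]_+ .$$
The right side is integrable, and $g_1(\mathsf o)\le0$. Lemma 2 gives $\theta_1(\mathsf e)\ge-o(\log\tau)$, so $\rho_2(\mathsf e_\pm)\ge\tau^{-o(1)}$.

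*Gate 2 learns to exit on them.* If $u_2^\pm$ is bounded, then $g_2(\mathsf e_\pm)$ is integrable, because $|g_2(\mathsf e_\pm)|\le B\dot u_2^\pm$. Otherwise the cell becomes optimal, after which $A_2(\mathsf e_\pm)\le-2\kappa$. Since $g_2(\mathsf o)\le0$, Lemma 2 applies to gate 2.

Suppose that $g_2(\mathsf e_+)$ were integrable. The lemma would give $\rho_2(\mathsf e_+)\sigma'(\theta_2(\mathsf e_+))\ge\tau^{-o(1)}$. This forces $u_2^+\to\infty$ and then $|g_2(\mathsf e_+)|\ge\tau^{-o(1)}$, a contradiction. The same holds for $\mathsf e_-$. Hence $u_2^\pm\to\infty$, and $g_2(\mathsf e_\pm)$ is eventually negative and not integrable. By (7), $y_{j\mathsf e_\pm}\to-\infty$ for every unit of gate 2.

*Gate 1 learns to defer on them.* Once $\lambda u_2^\pm>2$ and $\tilde d_2(\mathsf e_\pm)\le\frac12$, we have
$$A_1(\mathsf e)\ge1-\big(2c_T+\tfrac12\big)\ge\tfrac14.\tag{11}$$
Lemma 2 again rules out integrability of $g_1(\mathsf e)$. So $y_{j\mathsf e}\to\infty$ for every unit of gate 1.

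At some time $\tau_1\ge\tau_0$, condition (C1) therefore holds together with:

**(C2)** $\lambda u_2^\pm>2$, all $y_{j\mathsf e_\pm}$ at gate 2 are negative, and all $y_{j\mathsf e}$ at gate 1 are positive.

Both conditions are open. They hold at the same time $\tau_1$ for all sufficiently small $\mu>0$.

**Step 3. A traffic bound independent of $\mu$.** Consider times $\tau\ge\tau_1$ with $\mu D(\tau)\le\kappa$. Constants in this step depend only on $\alpha$, $\kappa$ and $p$.

Condition (C1) persists by (5). The stage-2 easy cells stay optimal, so $A_2(\mathsf e_\pm)\le-2\kappa$ and the signs at gate 2 persist. Then (11) continues to hold, and the signs at gate 1 persist as well.

Let $S(\tau)=\int_{\tau_1}^\tau\tilde d_1(\mathsf o)$. Since $\theta_1(\mathsf o)<0$, we have $|g_1(\mathsf o)|\ge\gamma\dot S$. By (7) and (8), $\theta_1(\mathsf o)\le-\gamma S$. Thus $\dot S\le e^{-\gamma S}$, and
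$$S\le C\log(1+\tau-\tau_1).\tag{12}$$

Let $N=\|a\|\ge1$ be the norm of the output layer of gate 2. Every $|W_{jh}|$ in that gate is nondecreasing, so $N$ is nondecreasing by conservation. By (8), $|\theta_2(\mathsf e_+)|\le N^2$. Also $\rho_2(\mathsf e_+)\ge p/4$, so $|g_2(\mathsf e_+)|\ge\gamma e^{-N^2}$. Integrating (7) gives
$$N\ge|y_{1\mathsf e_+}|\ge\gamma(\tau-\tau_1)e^{-N^2}.$$
Together with (12), this yields $S\le CN^2$.

Finally, (C1) and (7) give $\theta_2(\mathsf o)\le-\alpha N\le-\gamma\sqrt S$. Since $\dot D\le\tilde d_1(\mathsf o)\tilde d_2(\mathsf o)\le\dot S\,e^{-\gamma\sqrt S}$,
$$D(\tau)\le\tau_1+\int_0^\infty e^{-\gamma\sqrt S}\,dS=\tau_1+\frac2{\gamma^2}.$$

**Step 4. Conclusion.** Take $M$ large enough that also $\mu(\tau_1+2/\gamma^2)<\kappa$. By continuity, $\mu D$ never reaches $\kappa$. So $\theta_1(\mathsf o)<0$ for all $\tau\ge\tau_1$, and (6) proves part 2.

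The hypothesis on the initial weights holds almost surely under any law with a density. Applying Fatou's lemma as $M\to\infty$, and again along a sequence $p\to0$, proves the final claim. ∎

## Appendix C: Proofs for Deeper Gates

Throughout this appendix $p=0$, so each gate has the single input $\mathsf o$, which we omit from the notation.

### C.1 Proof of Theorem 4

**Lemma 3 (A closing deep gate passes finite traffic).** *Let $L\ge3$. Suppose that gate $t$ starts with a negative logit and that $A_t\le-\kappa$ on $[0,\tau]$. Then its logit stays negative on this interval, and*
$$\int_0^\tau\rho_t\tilde d_t\le\frac{2\,U(w_t(0))}{L(L-2)\kappa}.$$

*Proof.* Write $\dot w=g\xi$, with $\xi\in\partial\theta(w)$ and $g\le0$. The chain rule gives $\dot\theta=g\|\xi\|^2\le0$. Euler's identity gives $\frac d{d\tau}\|w\|^2=2L|g||\theta|$ and $\|w\|\|\xi\|\ge L|\theta|$. Therefore
$$\dot U=|g|\Big(2L-\frac{\|w\|^2\|\xi\|^2}{\theta^2}\Big)\le-L(L-2)|g|.$$
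Since $\tilde d_t<1/2$, we have $|g|\ge\kappa\rho_t\tilde d_t/2$. Integrate and use $U\ge0$. ∎

Apply the lemma to the gate in Theorem 4. While $\mu D\le\kappa$, implication (5) and the bound $\dot D\le\rho_t\tilde d_t$ give
$$\mu D\le\frac{\lambda\,U(w)}{2ML(L-2)\kappa}<\kappa.$$
By continuity, this holds for all time. The gate's logit stays negative, and (6) gives collapse.

Under a Gaussian initialization, the $T-1$ initial logits are independent, symmetric and almost surely nonzero. At least one is negative with probability $1-2^{-(T-1)}$, and its value of $U$ is finite. Letting $M\to\infty$ completes the proof. ∎

### C.2 Proof of Proposition 1

Since $\alpha=1$, the function $\phi:=-\theta$ is a homogeneous polynomial of degree $L$. On $\{\phi>0\}$, define
$$Q(w)=\frac{\|w\|^L+\|w\|^2}{\phi(w)}.$$
Euler's identity and the Cauchy–Schwarz inequality give $\langle\nabla(\|w\|^k/\phi),\nabla\phi\rangle\le L(k-L)\|w\|^{k-2}$ for $k\in\{2,L\}$. Hence $\langle\nabla Q,\nabla\phi\rangle\le-3$.

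Let $w^{(i)}$ be the iterates, with logits $\theta^{(i)}$, and put $D_i=\eta\sum_{i'<i}\sigma(\theta^{(i')})$. Set $\Lambda=Q(w^{(0)})/\delta$, and choose $M$ so that $\mu\Lambda\le\kappa^2/2$. We study $\Gamma_i=Q(w^{(i)})+\kappa D_i$ until it first exceeds $\Lambda$.

**Step 1. The mean update closes the gate.** The gate moves by $\Delta=\eta\chi\sigma'(\theta)\nabla\phi$, where $\chi$ is the sampled stage-2 loss minus the sampled stage-1 loss.

For small $\eta$, the stage-1 score stays within $\lambda\eta/2$ of $[-1,1]$, so its expected loss is at most $1+\lambda\eta/4$. Each iteration raises one stage-2 margin by at most $\lambda\eta\sigma(\theta)/2$ and lowers none. The expected stage-2 loss is therefore at least $1-\mu D_i+2\kappa$, and $\mu D_i\le\kappa/2$. For small $\eta$, it follows that $|\chi|\le3$ and $\mathbb E[\chi\mid\text{past}]\ge\kappa$.

**Step 2. The second-order term is small.** On $\{\phi>0,\ Q\le\Lambda\}$, we have $\phi\ge\|w\|^L/\Lambda$. Also $\|w\|^2\le\Lambda\phi\le C\|w\|^L$, so $\|w\|\ge\gamma$. The two summands of $Q$ are homogeneous of nonpositive degree. Consequently, within a fixed distance of this set, $\phi$ is positive and the Hessian of $Q$ is uniformly bounded.

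Since $\sigma'(\theta)\le e^{-\|w\|^L/\Lambda}$,
$$\|\Delta\|^2\le C\eta^2\sigma'(\theta)^2\|w\|^{2L-2}\le C\eta^2\sigma'(\theta).$$
For small $\eta$, the next iterate thus has $\phi>0$, and Taylor's formula gives
$$\mathbb E\big[Q(w^{(i+1)})\mid\text{past}\big]\le Q(w^{(i)})-(3\kappa-C\eta)\,\eta\,\sigma'(\theta^{(i)})\le Q(w^{(i)})-\kappa\eta\,\sigma(\theta^{(i)}).$$

**Step 3. Conclusion.** The stopped process $\Gamma_i$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $\Lambda$ with probability at most $\Gamma_0/\Lambda=\delta$. Otherwise every logit is negative, and (6) applies to every iterate. ∎

### C.3 Proof of Proposition 2

The frozen risks are $R_t=1+2c_t$ for $t<T$ and $R_T=2c_T$.

For $b\ge1$, call a gate *good* if its initial weights have three properties:

- Its logit is negative.
- It has $U\le b$.
- Its logit must stay negative while the cumulative mass arriving at it is at most $1/b$.

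The logit is locally Lipschitz and $|g_t|\le2\rho_t$. So any initial weights with a negative logit are good for all large $b$. Fix $b$, independently of $T$, so that each gate is good with probability at least $1/3$.

Let $k=\lceil\log_2(2b^2/\kappa)\rceil=O(\log T)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(T)}$ there are $2k+1$ good gates $t_0<\dots<t_{2k}$. Let $S(\tau)$ be the cumulative mass deferred by gate $t_k$.

While $S\le1/b$, each of the gates $t_{k+1},\dots,t_{2k}$ defers with probability at most $1/2$. For every $t\le t_k$, it follows that
$$A_t\le-2\kappa+2^{-k}\le-\kappa .$$
By Lemma 3, gate $t_0$ defers a total mass of at most $b/\kappa$, and gates $t_1,\dots,t_k$ keep negative logits. Each of these $k$ gates at least halves the mass, so $S\le2^{-k}b/\kappa\le1/(2b)$.

Hence $S$ never reaches $1/b$. Gate $t_0$ keeps a negative logit forever, and (6) gives collapse. ∎
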